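\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\front}{\mathfrak b}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\artanh}{\operatorname{artanh}}
\renewcommand{\Re}{\operatorname{Re}}

\title{How Many Wrong Answers Make a Right One?\\ Exact Addition Laws for Local Updates in Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
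\maketitle

\begin{abstract}
Federated methods with local updates converge to biased fixed points. Wang (2026) found the smallest worst-case bias $\front(\chi)$ of one run with surrogate condition number $\chi$. We determine how accurately the global solution can be recovered from the final models of several runs. For quadratic clients with condition number $\kappa$, runs with condition numbers at most $\chi_1,\dots,\chi_m$ have minimax error exactly $\front(\chi_\cQ)$ per unit heterogeneity, where $\artanh\sqrt{\chi_\cQ/\kappa}=\sum_j\artanh\sqrt{\chi_j/\kappa}$. The lower bound covers adaptively chosen positive spectral filters and arbitrary deterministic post-processing. An explicit, data-independent combination of proximal fixed points attains it. On ill-conditioned problems, $m$ runs with condition number $\chi$ are therefore worth one run with condition number $m^2\chi$. Classical Richardson extrapolation reaches only order $m\chi$, and so does the best possible use of FedAvg runs with a common step size. We also prove exact laws for proximal runs on nonsymmetric linear problems, where they are worth $m\chi$, and on general smooth strongly convex objectives, where they are worth only $\chi$. Finally, when the fixed points are inexact, each bit of accuracy is worth a constant number of runs.
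\end{abstract}

\section{Introduction}
\label{sec:intro}
Local updates trade accuracy for conditioning. FedAvg and FedProx let each client work on its own objective before the server averages the results \citep{mcmahan2017,li2020}. More local work makes the aggregate iteration converge in fewer rounds, but its limit is generally not the global minimizer \citep{pathak2020,charles2021}.

The price of a single run is now known exactly. Suppose the clients are quadratic with curvature in $[\mu,L]$, and write $\kappa=L/\mu$. Normalize the root-mean-square (RMS) client gradient at the global minimizer to one. \citet{wang2026} proves that the smallest worst-case bias of a local update with surrogate condition number at most $\chi$ is
\begin{equation}
 \front(\chi)=\frac{\kappa-\chi}{2L\sqrt\chi}.
 \label{eq:frontier}
\end{equation}
Both local gradient descent and proximal updates attain this frontier. For proximal updates, the same constant holds for all smooth strongly convex objectives.

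The frontier does not say whether the lost accuracy is gone for good. A sweep over the amount of local work produces several fixed points, whose biases all come from the same client population. Combining them requires no change to the training protocol, no client state, and no further communication. \citet{mangold2025} use two runs in this way to cancel the leading term of a step-size expansion. We ask for the most that any use of $m$ fixed points can achieve, including the regime of heavy local work where such expansions are uninformative.

Our main result is that several runs are equivalent to one run with an explicit effective condition number. Given runs with condition numbers at most $\chi_1,\dots,\chi_m$, the minimax error is exactly $\front(\chi_\cQ)$ for quadratic objectives, $\front(\chi_\cA)$ for nonsymmetric affine problems, and $\front(\chi_\cS)$ for smooth strongly convex objectives, where
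\begin{equation}
 \boxed{\ \artanh\sqrt{\frac{\chi_\cQ}\kappa}=\sum_{j}\artanh\sqrt{\frac{\chi_j}\kappa},
 \qquad
 \artanh\frac{\chi_\cA}\kappa=\sum_{j}\artanh\frac{\chi_j}\kappa,
 \qquad
 \chi_\cS=\max_j\chi_j.\ }
 \label{eq:laws}
\end{equation}
The first law is optimal over all positive spectral filters; the other two concern proximal runs. As $L\to\infty$, the three errors tend to
\begin{equation}
 \frac1{2\mu\sum_j\sqrt{\chi_j}},\qquad
 \frac1{2\mu\sqrt{\sum_j\chi_j}},\qquad
 \frac1{2\mu\max_j\sqrt{\chi_j}}.
 \label{eq:limits}
\end{equation}
The three classes share the frontier \eqref{eq:frontier}, yet their runs combine through the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms of $(\sqrt{\chi_j})_j$. On quadratics, arbitrarily well-conditioned runs determine the minimizer, with error decreasing geometrically in $m$. On the smooth class, no number of proximal runs improves on the best single one.

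\paragraph{Contributions.}
Four results describe the information carried by biased fixed points. First, we reduce the error of every combination of proximal runs to a scalar rational function, without assuming that the Hessians commute (Section~\ref{sec:reduction}). Second, we prove the quadratic law, give its optimal weights, and show that Richardson extrapolation needs quadratically more runs (Section~\ref{sec:minimax}). Third, we determine the value of FedAvg runs up to constants in the ill-conditioned regime, separating two methods that the single-run frontier cannot distinguish (Section~\ref{sec:fedavg}). Fourth, we prove the other two laws and bound the effect of inexact runs from both sides (Section~\ref{sec:beyond}).

\subsection{Related work}
The closest result is the frontier of \citet{wang2026}, which builds on the surrogate analysis of \citet{charles2021}. We adopt its filter class, heterogeneity measure, and conditioning criterion. We also use its nonlinear proximal bound, its scalar equality instance, and the spectral-measure argument from its scalar reduction. That reduction does not extend to several runs: three runs solve every scalar quadratic problem exactly (Section~\ref{sec:minimax}).

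Existing analyses of extrapolation in learning rely on expansions in a small parameter. Examples include constant-step stochastic approximation \citep{dieuleveut2020,huo2023}, regularization and smoothing \citep{bach2021}, and FedAvg \citep{mangold2025}. \citet{tang2026} identify further terms in the stationary bias of federated methods. Extrapolation of penalty methods and of Tikhonov regularization is classical \citep{fiacco1968,hamarik2007}. To our knowledge, none of these works determines a minimax error over all ways of choosing and combining runs.

Other approaches avoid the bias during training. SCAFFOLD, FedSplit, and ProxSkip keep additional client variables \citep{karimireddy2020,pathak2020,mishchenko2022}. Under interpolation the bias vanishes, and \citet{novoselov2026} accelerate directly on the spectral surrogate. Our procedures leave the biased method unchanged and see only its outputs.

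Our analytic tools are classical. The formulation is one of optimal recovery \citep{micchelli1977}. The resolvent representation parallels the one for two-phase composites \citep{golden1983}, where \citet{mattei2023} use Chebyshev approximation to combine responses at several parameter values. Our extremal function is a Chebyshev--Markov rational function \citep{borwein1994}. We also use Hardy model spaces \citep{garcia2016}, the entire-function approach to M\"untz approximation \citep{luxemburg1971}, and the geometric nodes of \citet{newman1964}. The sensitivity to inexact runs is an instance of the ill-conditioning of analytic continuation \citep{trefethen2020}.

\section{Client classes, runs, and comparison criteria}
\label{sec:setup}
We describe clients by vector fields so that one notation covers gradients and nonsymmetric problems. Fix $0<\mu<L<\infty$ and set
\[
 a=1/L,\qquad b=1/\mu,\qquad c=(a+b)/2,\qquad \rho=(b-a)/2.
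\]

\subsection{Three classes and their heterogeneity}
A population consists of finitely many fields $G_i:\R^d\to\R^d$ with positive weights $p_i$ summing to one. We consider three classes.
\begin{itemize}
\item In $\cQ$, each $G_i$ is the gradient of a quadratic with Hessian $\mu I\preceq H_i\preceq LI$.
\item In $\cA$, each $G_i$ is affine, and its possibly nonsymmetric matrix satisfies
\begin{equation}
 \ip{H_iv-\mu v,\,Lv-H_iv}\geq0\quad\text{for all }v.
 \label{eq:sector}
\end{equation}
\item In $\cS$, each $G_i$ is the gradient of a twice continuously differentiable $f_i$ with $\mu I\preceq\nabla^2f_i\preceq LI$.
\end{itemize}
For symmetric matrices, \eqref{eq:sector} is the usual curvature bound. Every matrix with positive-definite symmetric part satisfies it for suitable $\mu$ and $L$. Nonsymmetric problems arise in quadratic games and in federated policy evaluation \citep{mangold2024}.

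Each class is $\mu$-strongly monotone, so $\sum_ip_iG_i$ has a unique zero $x_*$. We write $g_i=G_i(x_*)$ and $\zeta_*^2=\sum_ip_i\norm{g_i}^2$. Worst cases range over all dimensions, client counts, and weights.

\subsection{Runs and procedures}
A run returns the fixed point of one local-update method. On $\cQ$, the method is a continuous positive filter $q$ on $[\mu,L]$. Its fixed point $x_q$ and condition number $\chi(q)$ are defined by
\begin{equation}
 \sum_ip_i\,q(H_i)G_i(x_q)=0,\qquad
 \chi(q)=\frac{\max_hhq(h)}{\min_hhq(h)}.
 \label{eq:filter}
\end{equation}
FedAvg with $K$ local gradient steps of size $\eta\leq1/L$ has filter $(1-(1-\eta h)^K)/h$.

Proximal runs are defined on all three classes. For a penalty $\lambda\geq0$, the fixed point $x_\lambda$ and the client solutions $y_i$ satisfy
\begin{equation}
 G_i(y_i)+\lambda(y_i-x_\lambda)=0,\qquad x_\lambda=\sum_ip_iy_i.
 \label{eq:prox}
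\end{equation}
Averaging the client solutions is a contraction with factor $\lambda/(\mu+\lambda)$, so $x_\lambda$ is unique. On $\cQ$ this run has filter $1/(h+\lambda)$ and condition number
\begin{equation}
 \chi_\lambda=\frac{1+\lambda b}{1+\lambda a}.
 \label{eq:chi-lambda}
\end{equation}
We assign it the same condition number on $\cA$ and $\cS$. The value $\chi_\lambda$ increases from $1$ to $\kappa$ as $\lambda$ ranges over $[0,\infty)$.

\begin{definition}[Minimax error of several runs]
\label{def:procedure}
Fix budgets $\chi_1,\dots,\chi_m\in[1,\kappa)$. A procedure is a deterministic rule that knows $\mu$ and $L$. At stage $j$, it uses the earlier fixed points to select a run with condition number at most $\chi_j$, and it observes that run's fixed point. It then outputs an arbitrary function $\hat x$ of its observations. On $\cQ$ it may select any filter; on $\cA$ and $\cS$ it selects proximal runs. The minimax error is the infimum over procedures of $\sup\norm{\hat x-x_*}$, where the supremum is over populations in the class with $\zeta_*\leq1$.
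\end{definition}

We state the addition laws for distinct budgets. The minimax error is monotone in each budget and the formulas in \eqref{eq:laws} are continuous. The laws therefore also hold when budgets larger than one are repeated, although the infimum may then be approached only by nearby distinct runs.

All our lower bounds use one symmetry argument.
\begin{lemma}[Reflection]
\label{lem:reflection}
Suppose that, on a population with $\zeta_*\leq1$, all observations of a procedure lie in an affine subspace $Z$. Then its worst-case error is at least $\operatorname{dist}(x_*,Z)$.
\end{lemma}
\begin{proof}
Reflect the population through $Z$. An isometry preserves the class and $\zeta_*$, and it maps the solution and each fixed point to their images. By induction, the procedure selects the same runs and receives the same observations on both populations. Its output is the same, while the two solutions are $2\operatorname{dist}(x_*,Z)$ apart.
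\end{proof}

\section{Reducing combined bias to rational approximation}
\label{sec:reduction}
The difficulty with several runs is that each bias involves the inverse of a different surrogate Hessian, and these matrices need not commute. We avoid them by working with the mean-zero client gradients. On that space, a single operator generates every proximal fixed point.

\subsection{One resolvent for all penalties}
Let $\cH=(\R^d)^n$ carry the inner product $\ip{v,v'}=\sum_ip_iv_i^\top v_i'$, where $n$ is the number of clients. Identify $\R^d$ with the constant tuples. Let $P$ be weighted averaging, which is an orthogonal projection, and let $\cH_0=\ker P$. For a population in $\cA$, define
\[
 A=\operatorname{diag}(H_1^{-1},\dots,H_n^{-1}),\qquad
 J=(I-P)A|_{\cH_0},\qquad B=PA|_{\cH_0}.
\]
The tuple $g=(g_i)$ lies in $\cH_0$ and has norm $\zeta_*$.

\begin{lemma}[Resolvent representation]
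\label{lem:resolvent}
For every population in $\cA$, every $\lambda\geq0$, and every $v\in\cH_0$,
\begin{align}
 x_\lambda-x_*&=-B(I+\lambda J)^{-1}g,\label{eq:resolvent}\\
 \norm{Bv}^2&\leq\rho^2\norm v^2-\norm{(J-cI)v}^2.\label{eq:defect}
\end{align}
On $\cQ$, identity \eqref{eq:resolvent} also holds for the filter $1/(h+\lambda)$ with $-\mu<\lambda<0$.
\end{lemma}
\begin{proof}
Replacing $v$ by $H_i^{-1}v$ in \eqref{eq:sector} gives $\ip{bv-H_i^{-1}v,H_i^{-1}v-av}\geq0$. Thus \eqref{eq:sector} is equivalent to $\norm{H_i^{-1}-cI}\leq\rho$. For $v\in\cH_0$, the decomposition $(A-cI)v=Bv+(J-cI)v$ is orthogonal, which proves \eqref{eq:defect}. It also follows that $\ip{v,Jv}\in[a,b]$ for unit $v$, so $I+\lambda J$ is invertible whenever $\lambda>-\mu$.

Translate so that $x_*=0$, and put $v_i=-H_iy_i$. Then $y=-Av$, and \eqref{eq:prox} becomes $g-v=-\lambda(I-P)y$. Hence $v\in\cH_0$ and $g-v=\lambda Jv$. Since $x_\lambda=Py=-Bv$, we obtain \eqref{eq:resolvent}. On $\cQ$, the substitution $y_i=x-(H_i+\lambda I)^{-1}G_i(x)$ turns \eqref{eq:filter} into \eqref{eq:prox} for every $\lambda>-\mu$, so the same calculation applies.
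\end{proof}

\subsection{An exact scalar characterization}
For quadratics, the operator $J$ is self-adjoint and the error becomes a function of its spectrum. For $0<z<\kappa$ and $\xi>0$, define
\begin{equation}
 \phi_z(\xi)=\frac{(\kappa-z)\,\xi}{L\,(z+\xi^2)}=\front(z)\,\frac{2\sqrt z\,\xi}{z+\xi^2}.
 \label{eq:phi}
\end{equation}
Let $w(t)=\sqrt{(t-a)(b-t)}$ and parametrize $(a,b)$ by $t=(b+a\xi^2)/(1+\xi^2)$. Then $w(t)=(b-a)\xi/(1+\xi^2)$ and $1+\lambda t=(1+\lambda a)(\chi_\lambda+\xi^2)/(1+\xi^2)$. Since $(b-a)/(1+\lambda a)=b-a\chi_\lambda$,
\begin{equation}
 \frac{w(t)}{1+\lambda t}=\phi_{\chi_\lambda}(\xi)\qquad(\lambda>-\mu).
 \label{eq:change}
\end{equation}

\begin{proposition}[Error of a combination]
\label{prop:scalar}
\leavevmode
\begin{enumerate}
\item[(i)] If $\sum_j\alpha_j=1$, the worst-case error of $\sum_j\alpha_jx_{\lambda_j}$ over populations in $\cQ$ with $\zeta_*\leq1$ equals $\sup_{\xi>0}|\sum_j\alpha_j\phi_{\chi_{\lambda_j}}(\xi)|$.
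\item[(ii)] Let $\xi_1,\dots,\xi_m>0$, and let $\nu$ be a probability vector. There are two equally weighted quadratic clients in $\R^{2m}$, with $x_*=0$ and $\zeta_*=1$, and orthonormal vectors $e_k$ such that every filter with $\chi(q)<\kappa$ satisfies
\begin{equation}
 x_q=-\sum_{k=1}^m\sqrt{\nu_k}\,\phi_z(\xi_k)\,e_k,\qquad
 z=\frac{Lq(L)}{\mu q(\mu)}\in\left[\frac1{\chi(q)},\chi(q)\right].
 \label{eq:witness}
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
For self-adjoint $J$, inequality \eqref{eq:defect} says that $\norm{Bv}\leq\norm{w(J)v}$. The spectral theorem, \eqref{eq:resolvent}, and \eqref{eq:change} give the upper bound in (i). The matching lower bound follows from (ii) with one point $\xi_1$.

For (ii), let $t_k$ correspond to $\xi_k$, and choose an orthonormal basis $e_1,e_1',\dots,e_m,e_m'$. Define clients $\pm$ by
\[
 H_\pm^{-1}\big|_{\operatorname{span}(e_k,e_k')}=
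 \begin{pmatrix}a+b-t_k&\pm w(t_k)\\ \pm w(t_k)&t_k\end{pmatrix},
 \qquad G_\pm(0)=\pm\sum_k\sqrt{\nu_k}\,e_k'.
\]
Each block has trace $a+b$ and determinant $ab$, so both Hessians have spectrum $\{\mu,L\}$. The tuple $(e_k',-e_k')$ is an eigenvector of $J$ with eigenvalue $t_k$, and $B$ maps it to $w(t_k)e_k$. Formula \eqref{eq:chi-lambda} maps $(-\mu,\infty)$ onto $(0,\kappa)$, so some $\lambda>-\mu$ has $\chi_\lambda=z$. On $\{\mu,L\}$, the filter $q$ is proportional to $1/(h+\lambda)$. Equations \eqref{eq:resolvent} and \eqref{eq:change} now give \eqref{eq:witness}.
\end{proof}

\section{The exact addition law and the local methods that attain it}
\label{sec:law}
We now optimize over the runs and the way they are combined. An equioscillating rational function supplies both the optimal weights and one population that is hard for every admissible choice of filters. It is convenient to write the frontier as
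\begin{equation}
 \front(z)=\frac1{\sqrt{\mu L}\,\sinh\theta(z)},\qquad
 \theta(z)=\log\frac{\sqrt\kappa+\sqrt z}{\sqrt\kappa-\sqrt z}=2\artanh\sqrt{z/\kappa}.
 \label{eq:theta}
\end{equation}
The quadratic law states that $\theta$ is additive across runs.

\subsection{Optimal weights and their certificate}
Let $\chi_1,\dots,\chi_m\in(0,\kappa)$ be distinct. Set $s_j=\sqrt{\chi_j}$ and $\Theta=\sum_j\theta(\chi_j)$, and define
\begin{equation}
 \front_*=\frac1{\sqrt{\mu L}\,\sinh\Theta},\qquad
 \pi_j=\prod_{k\ne j}\frac{s_j+s_k}{s_j-s_k},\qquad
 \alpha_j^*=\frac{\front_*}{\front(\chi_j)}\,\pi_j.
 \label{eq:weights}
\end{equation}
The phase $\gamma(\xi)=2\sum_j\arctan(s_j/\xi)$ decreases from $m\pi$ to $0$ on $(0,\infty)$. Define $\xi_1>\dots>\xi_m$ by $\gamma(\xi_k)=(k-\tfrac12)\pi$.

\begin{lemma}[Equioscillation certificate]
\label{lem:certificate}
The weights $\alpha_j^*$ sum to one, and
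\begin{equation}
 \sum_j\alpha_j^*\phi_{\chi_j}(\xi)=\front_*\sin\gamma(\xi).
 \label{eq:sine}
\end{equation}
There is a probability vector $\nu$ such that, whenever $0<z_j\leq\chi_j$ and $\sum_j\alpha_j=1$,
\begin{equation}
 \sum_k\nu_k\Bigl|\sum_j\alpha_j\phi_{z_j}(\xi_k)\Bigr|\geq\front_*.
 \label{eq:dual}
\end{equation}
\end{lemma}
\begin{proof}
Partial fractions give
\[
 \Pi(s):=\prod_j\frac{s+s_j}{s-s_j}=1+\sum_j\frac{2s_j\pi_j}{s-s_j},
 \qquad
 \frac{\Pi(s)-\Pi(-s)}2=\sum_j\pi_j\frac{2s_js}{s^2-s_j^2}.
\]
Note that $\Pi(-s)=1/\Pi(s)$. At $s=\sqrt\kappa$, the second identity reads $\sinh\Theta=\sum_j\pi_j\sinh\theta(\chi_j)$, so the weights sum to one. At $s=\mathrm i\xi$ we have $\Pi(s)=e^{-\mathrm i\gamma(\xi)}$, and it reads $\sin\gamma(\xi)=\sum_j2\pi_js_j\xi/(\xi^2+s_j^2)$. This is \eqref{eq:sine}.

For the certificate, put a general combination over a common denominator:
\[
 \sum_j\alpha_j\phi_{z_j}(\xi)=W_z(\xi)Q(\xi^2),\qquad
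 W_z(\xi)=\frac\xi L\prod_j\frac{\kappa-z_j}{\xi^2+z_j},\qquad
 Q(Y)=\sum_j\alpha_j\prod_{l\ne j}\frac{Y+z_l}{\kappa-z_l}.
\]
The polynomial $Q$ has degree below $m$ and $Q(-\kappa)=(-1)^{m-1}$. Lagrange interpolation therefore gives
\[
 1=\sum_k\ell_kQ(\xi_k^2),\qquad \ell_k=\prod_{l\ne k}\frac{\kappa+\xi_l^2}{\xi_k^2-\xi_l^2}.
\]
The coefficient $\ell_k$ has sign $(-1)^{k-1}$. Let $W_\chi$ denote $W_z$ at $z_j=\chi_j$, and set $\nu_k=\front_*|\ell_k|/W_\chi(\xi_k)$. Then
\begin{equation}
 \sum_k(-1)^{k-1}\nu_kW_\chi(\xi_k)Q(\xi_k^2)=\front_*.
 \label{eq:quadrature}
\end{equation}
For $z_j=\chi_j$ and $\alpha=\alpha^*$, equation \eqref{eq:sine} gives $W_\chi(\xi_k)Q(\xi_k^2)=(-1)^{k-1}\front_*$. Hence $\sum_k\nu_k=1$. Finally, $W_z$ decreases in each $z_j$, so $W_z\geq W_\chi>0$. Taking absolute values in \eqref{eq:quadrature} proves \eqref{eq:dual}.
\end{proof}

\subsection{The minimax error on quadratic objectives}
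\label{sec:minimax}
The certificate does not depend on which runs the procedure selects. This is why the lower bound allows arbitrary filters and adaptive choices.

\begin{theorem}[Quadratic addition law]
\label{thm:quadratic}
For distinct budgets $\chi_1,\dots,\chi_m\in[1,\kappa)$, the minimax error on $\cQ$ is
\begin{equation}
 \front(\chi_\cQ)=\frac1{\sqrt{\mu L}\,\sinh\bigl(\theta(\chi_1)+\dots+\theta(\chi_m)\bigr)}.
 \label{eq:main}
\end{equation}
It is attained by $\hat x=\sum_j\alpha_j^*x_{\lambda_j}$, where $\chi_{\lambda_j}=\chi_j$ and the weights are given by \eqref{eq:weights}. The lower bound holds for two equally weighted clients in dimension $2m$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:scalar}(i) and \eqref{eq:sine} give the upper bound. For the lower bound, run any procedure on the population of Proposition~\ref{prop:scalar}(ii), with $\xi_k$ and $\nu$ from Lemma~\ref{lem:certificate}. The selected filters $q_j$ have endpoint ratios $z_j\leq\chi_j$. If $\sum_j\alpha_j=1$, then \eqref{eq:witness}, Cauchy--Schwarz, and \eqref{eq:dual} give
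\[
 \Bigl\|\sum_j\alpha_jx_{q_j}-x_*\Bigr\|^2
 =\sum_k\nu_k\Bigl(\sum_j\alpha_j\phi_{z_j}(\xi_k)\Bigr)^2\geq\front_*^2.
\]
Apply Lemma~\ref{lem:reflection} to the affine hull of the observations.
\end{proof}

The bias can therefore be removed at any fixed level of conditioning above one. With $m$ equal budgets $\chi>1$, the minimax error is
\begin{equation}
 \front_m(\chi):=\frac1{\sqrt{\mu L}\,\sinh(m\theta(\chi))}
 \leq\frac1{\sqrt{\mu L}\,\sinh(2m\sqrt{\chi/\kappa})}
 \leq\frac1{2\mu m\sqrt\chi}.
 \label{eq:equal}
\end{equation}
It falls like $1/m$ until $m$ is of order $\sqrt{\kappa/\chi}$, and geometrically afterward.

\paragraph{Richardson extrapolation is suboptimal.}
The classical rule interpolates the fixed points by a polynomial in $\tau=1/\lambda$ and evaluates it at $\tau=0$. Applied to $(1+\lambda t)^{-1}=\tau/(\tau+t)$, it returns $\prod_j(1+\lambda_jt)^{-1}$. By Proposition~\ref{prop:scalar}, its worst-case error is $\max_tw(t)\prod_j(1+\lambda_jt)^{-1}$. Let $L\to\infty$, so that $\lambda_j\to\mu(\chi_j-1)$, and take $t=1/(2\mu\sum_j\chi_j)$. The limiting error is at least $e^{-1/2}/(2\mu\sqrt{\sum_j\chi_j})$. For comparable budgets, Richardson extrapolation thus needs order $m^2$ runs to match $m$ optimally combined runs.

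\paragraph{The worst case is no longer scalar.}
In dimension one, let $\overline H=\sum_ip_iH_i$ and let $x_0$ be the average of the client minimizers. The filter $1/h+\epsilon$ has fixed point $(x_0+\epsilon\overline Hx_*)/(1+\epsilon\overline H)$. Three small values of $\epsilon$ determine this fractional linear function, and hence its limit $x_*$ at infinity. Scalar clients attain the single-run frontier, but they cannot attain \eqref{eq:main} for $m\geq3$.

\subsection{Local gradient descent carries less information}
\label{sec:fedavg}
FedAvg and proximal updates have the same worst-case bias at the same condition number. The next theorem shows that their fixed points are nevertheless of different value in combination.

\begin{theorem}[The value of FedAvg runs]
\label{thm:fedavg}
Fix a step size $0<\eta\leq1/L$ and a number $S\in[\mu,L/32]$. Let $x^{(K)}$ be the FedAvg fixed point with $K$ local steps on a population in $\cQ$.
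\begin{enumerate}
\item[(i)] If the distinct step counts $K_j$ satisfy $\sum_j1/(\eta K_j)=S$, then
\begin{equation}
 \Bigl\|\sum_j\alpha_jx^{(K_j)}-x_*\Bigr\|\leq\frac{17\zeta_*}{\sqrt{\mu S}},
 \qquad
 \alpha_j=\frac1{(\eta SK_j)^2}\prod_{k\ne j}\frac{K_k+K_j}{K_k-K_j}.
 \label{eq:fedavg-weights}
\end{equation}
\item[(ii)] Every procedure that adaptively selects step counts with $\sum_j1/(\eta K_j)\leq S$ has worst-case error at least $1/(400\sqrt{\mu S})$ over scalar populations with $\zeta_*\leq1$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:fedavg} gives the proof. The upper bound continues the fixed point analytically to complex step counts and estimates a contour integral. The lower bound places client minimizers so that every requested run returns zero.

The quantity $S/\mu$ is the total conditioning budget up to constants. A run with $T=\eta K$ has
\[
 \chi(q)=\frac{1-(1-\eta L)^K}{1-(1-\eta\mu)^K}\geq\frac{1-e^{-LT}}{\mu T}\geq\frac12\min\Bigl\{\frac1{\mu T},\kappa\Bigr\},
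\]
and $\chi(q)\leq2/(\mu T)$ when $\mu T\leq1$. If $\sum_j\chi_j\leq\kappa/64$, part (ii) with $S=2\mu\sum_j\chi_j$ bounds the error below by $1/(600\mu\sqrt{\sum_j\chi_j})$. In this regime, matching $m$ proximal runs takes order $m^2$ FedAvg runs with the same budget, however they are post-processed.

\section{Addition laws beyond quadratics and with inexact runs}
\label{sec:beyond}
The quadratic law uses symmetry, linearity, and exact observations. We remove these assumptions one at a time.

\subsection{Nonsymmetric affine fields}
Without symmetry, Lemma~\ref{lem:resolvent} still holds but the spectral theorem does not apply. Inequality \eqref{eq:defect} instead telescopes along the powers of a contraction. The error of a combination is then governed by a Hardy-space norm.

\begin{theorem}[Affine addition law]
\label{thm:affine}
For distinct budgets $\chi_1,\dots,\chi_m\in[1,\kappa)$, the minimax error on $\cA$ is
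\begin{equation}
 \front(\chi_\cA)=\frac1{\sqrt{\mu L}}\left(\prod_j\Bigl(\frac{\kappa+\chi_j}{\kappa-\chi_j}\Bigr)^2-1\right)^{-1/2}.
 \label{eq:affine}
\end{equation}
A fixed affine combination of the runs with $\chi_{\lambda_j}=\chi_j$ attains it.
\end{theorem}

Appendix~\ref{app:affine} constructs the combination and a matching two-client population. For $m=1$, the theorem shows that the frontier \eqref{eq:frontier} holds for proximal runs without symmetry. The cost of nonsymmetry appears only when runs are combined.

\subsection{Smooth strongly convex objectives}
Variable curvature can hide the bias from every weakly penalized run. Such runs evaluate the client objectives only at points far from $x_*$, where all clients may have the same curvature.

\begin{theorem}[No gain on the smooth class]
\label{thm:smooth}
For any number of budgets in $[1,\kappa)$, the minimax error on $\cS$ is $\front(\max_j\chi_j)$. The lower bound holds for two infinitely differentiable scalar clients.
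\end{theorem}
\begin{proof}
The nonlinear proximal theorem of \citet{wang2026} states that $\norm{x_\lambda-x_*}\leq\zeta_*\front(\chi_\lambda)$ on $\cS$. Using only the largest budget gives the upper bound.

For the lower bound, let $\bar\lambda$ be the penalty of the largest budget. Fix $\lambda'>\bar\lambda$ and put $z=\chi_{\lambda'}$. We modify Wang's equality instance, whose weights and gradients are
\[
 (p_1,p_2)=\Bigl(\frac z{1+z},\frac1{1+z}\Bigr),\qquad (g_1,g_2)=(z^{-1/2},-z^{1/2}).
\]
Let $\omega:\R\to\R$ satisfy $\omega(0)=0$ and have slopes in $[a,b]$. Define the clients by
\[
 f_1'(-bg_1u)=(1-u)g_1,\qquad f_2'(-g_2\omega(u))=(1-u)g_2\qquad(u\in\R).
\]
Their curvatures are $\mu$ and $1/\omega'(u)\in[\mu,L]$, and $x_*=0$, $\zeta_*=1$. At a proximal fixed point, the gradients $f_i'(y_i)$ have weighted mean zero, so they equal $(1-u)g_i$ for a common $u$. Subtracting the two equations in \eqref{eq:prox}, and then averaging the $y_i$, gives
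\begin{equation}
 1-u=\lambda\bigl(p_2bu+p_1\omega(u)\bigr),\qquad
 x_\lambda=-p_1g_1\bigl(bu-\omega(u)\bigr).
 \label{eq:nonlinear-path}
\end{equation}
The first equation has a unique solution $u_\lambda\in(0,1]$, which decreases strictly with $\lambda$.

Let $u'$ be the solution for $\omega(u)=au$ and $\lambda=\lambda'$. Equation \eqref{eq:change} with $\xi=\sqrt z$ gives $p_1g_1(b-a)u'=\front(z)$. Now let $\omega$ have slope $a$ below $u'$ and slope $b$ above it. For every $\lambda\leq\bar\lambda$ we have $u_\lambda\geq u_{\bar\lambda}>u'$, and therefore $x_\lambda=-\front(z)$. Convolve $\omega$ with a smooth even probability density of sufficiently small support. This leaves $\omega$ unchanged at $0$ and on $[u_{\bar\lambda},\infty)$, so it changes neither $x_*$ nor these fixed points. Lemma~\ref{lem:reflection} gives error at least $\front(z)$. Let $\lambda'\downarrow\bar\lambda$.
\end{proof}

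\subsection{Inexact runs}
The optimal weights alternate in sign and amplify errors in the observed fixed points. This limitation belongs to the problem itself: the accuracy of the observations determines how many runs can be useful.

\begin{theorem}[Accuracy determines the useful number of runs]
\label{thm:precision}
Let $4\leq\chi\leq\kappa/2$ and let $N\geq0$ be an integer. Suppose a procedure on $\cQ$ may use any finite number of runs with condition number at most $\chi$, but each observation has an adversarial error of norm at most $2^{-N}\front(\chi)$. The resulting minimax error $\mathcal E$ satisfies
\begin{equation}
 \front_{2N+4}(\chi)\leq\mathcal E\leq2\,\front_{m}(\chi/4),\qquad m=1+\lfloor N/5\rfloor.
 \label{eq:precision}
\end{equation}
The upper bound uses the weights \eqref{eq:weights} and the $m$ proximal runs with
\begin{equation}
 \sqrt{\chi_{\lambda_j}}=\frac{m+j}{2m}\sqrt\chi,\qquad j=1,\dots,m.
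 \label{eq:nodes}
\end{equation}
\end{theorem}

As $L\to\infty$, both sides of \eqref{eq:precision} are of order $1/(\mu\sqrt\chi\,(N+1))$. The upper bound covers two natural sources of error: stopping the runs early, and a small departure from quadratic objectives.

\begin{corollary}[Finite rounds and nearly quadratic clients]
\label{cor:robust}
Let $\hat x$ combine the $m$ runs in \eqref{eq:nodes} with the weights \eqref{eq:weights}.
\begin{enumerate}
\item[(i)] Let the population lie in $\cQ$, with $\kappa\geq8$ and $\chi=4$. Start each run at the average of the client minimizers and stop it after $25m$ rounds of plain proximal averaging. Then
\[
 \norm{\hat x-x_*}\leq\frac{2\zeta_*}{\sqrt{\mu L}\,\sinh(2m/\sqrt\kappa)}.
\]
\item[(ii)] Let the population lie in $\cS$ and have $M$-Lipschitz Hessians, and let the runs be exact. If $4\leq\chi\leq\kappa/2$ and $8M\zeta_*\leq32^{1-m}\mu^2\sqrt\chi$, then $\norm{\hat x-x_*}\leq2\zeta_*\front_m(\chi/4)$.
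\end{enumerate}
\end{corollary}

Appendix~\ref{app:precision} proves both statements. By part (i), parallel FedProx runs followed by one linear combination approach the true minimizer with the accelerated $\sqrt\kappa$ dependence in rounds \citep[compare][]{arjevani2015}. They use no momentum, control variates, or client state. Each round carries $m$ models, however, so this does not reduce total communication relative to accelerated methods.

\section{Worked examples and limitations}
\label{sec:examples}

\subsection{A small sweep}
The optimal weights are simple for short sweeps. Let $L\to\infty$ and take $\chi_j=j^2$, which corresponds to $\lambda_j=(j^2-1)\mu$. Table~\ref{tab:example} evaluates \eqref{eq:laws} and \eqref{eq:weights} in this limit.

\begin{table}[h]
\centering
\caption{Optimal quadratic weights and effective condition numbers as $L\to\infty$.}
\label{tab:example}
\begin{tabular}{llrrr}
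\hline
Budgets & Weights $\alpha^*$ & $\chi_\cQ$ & $\chi_\cA$ & $\chi_\cS$\\
\hline
$1,4$ & $-1,\ 2$ & 9 & 5 & 4\\
$1,4,9$ & $1,\ -5,\ 5$ & 36 & 14 & 9\\
$1,4,9,16$ & $-1,\ 9,\ -21,\ 14$ & 100 & 30 & 16\\
\hline
\end{tabular}
\end{table}

The first row can be checked directly. With $v=\xi-2/\xi$, the limiting error function is $2\phi_4(\xi)-\phi_1(\xi)=v/(\mu(v^2+9))$. Its largest magnitude is $1/(6\mu)$, the limiting value of $\front(9)$.

\subsection{Scope and limitations}
The lower bounds concern deterministic procedures that observe only fixed points. A server that inspects client messages, or changes the client objectives between runs, has more information. The upper bounds for proximal runs require known curvature bounds, and we do not count the local work needed to solve the subproblems.

Two results are sharp only in order. Theorem~\ref{thm:fedavg} assumes a common step size and $S\leq L/32$; we do not determine the value of FedAvg runs whose step sizes also vary. Theorem~\ref{thm:precision} determines the equivalent number of exact runs up to constants, and it treats adversarial errors rather than sampling noise.

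\paragraph{Conclusion.}
Whether the bias of local updates can be undone depends on structure that a single run does not reveal. For proximal runs on ill-conditioned problems, square roots of condition numbers add on quadratics, condition numbers add on nonsymmetric linear problems, and only the largest counts on general smooth objectives. On quadratics, proximal runs are optimal among all positive filters, while FedAvg with a common step size needs quadratically more runs.

\subsection*{AI use statement}
An AI system derived the results and wrote this paper. The proofs have not been machine-checked or independently reviewed. The table evaluates closed formulas; no numerical experiments were run.

\begin{thebibliography}{99}
\small
\bibitem[Arjevani and Shamir(2015)]{arjevani2015}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
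\bibitem[Bach(2021)]{bach2021}
F.~Bach. On the effectiveness of Richardson extrapolation in data science. \emph{SIAM J. Math. Data Sci.}, 3(4), 2021.
\bibitem[Borwein et~al.(1994)]{borwein1994}
P.~Borwein, T.~Erd\'elyi, and J.~Zhang. Chebyshev polynomials and Markov--Bernstein type inequalities for rational spaces. \emph{J. London Math. Soc.}, 50(3), 1994.
\bibitem[Charles and Kone\v{c}n\'y(2021)]{charles2021}
Z.~Charles and J.~Kone\v{c}n\'y. Convergence and accuracy trade-offs in federated learning and meta-learning. \emph{AISTATS}, 2021.
\bibitem[Dieuleveut et~al.(2020)]{dieuleveut2020}
A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48(3), 2020.
\bibitem[Fiacco and McCormick(1968)]{fiacco1968}
A.~V. Fiacco and G.~P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.
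\bibitem[Garcia et~al.(2016)]{garcia2016}
S.~R. Garcia, J.~Mashreghi, and W.~T. Ross. \emph{Introduction to Model Spaces and their Operators}. Cambridge University Press, 2016.
\bibitem[Golden and Papanicolaou(1983)]{golden1983}
K.~Golden and G.~Papanicolaou. Bounds for effective parameters of heterogeneous media by analytic continuation. \emph{Comm. Math. Phys.}, 90, 1983.
\bibitem[H\"amarik et~al.(2007)]{hamarik2007}
U.~H\"amarik, R.~Palm, and T.~Raus. Use of extrapolation in regularization methods. \emph{J. Inverse Ill-Posed Probl.}, 15(3), 2007.
\bibitem[Huo et~al.(2023)]{huo2023}
D.~Huo, Y.~Chen, and Q.~Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. \emph{ACM SIGMETRICS}, 2023.
\bibitem[Karimireddy et~al.(2020)]{karimireddy2020}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
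\bibitem[Li et~al.(2020)]{li2020}
T.~Li, A.~K. Sahu, M.~Zaheer, M.~Sanjabi, A.~Talwalkar, and V.~Smith. Federated optimization in heterogeneous networks. \emph{MLSys}, 2020.
\bibitem[Luxemburg and Korevaar(1971)]{luxemburg1971}
W.~A.~J. Luxemburg and J.~Korevaar. Entire functions and M\"untz--Sz\'asz type approximation. \emph{Trans. Amer. Math. Soc.}, 157, 1971.
\bibitem[Mangold et~al.(2024)]{mangold2024}
P.~Mangold, S.~Samsonov, S.~Labbi, I.~Levin, R.~Alami, A.~Naumov, and E.~Moulines. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. \emph{NeurIPS}, 2024.
\bibitem[Mangold et~al.(2025)]{mangold2025}
P.~Mangold, A.~Durmus, A.~Dieuleveut, S.~Samsonov, and E.~Moulines. Refined analysis of constant step size federated averaging and federated Richardson--Romberg extrapolation. \emph{AISTATS}, 2025.
\bibitem[Mattei et~al.(2023)]{mattei2023}
O.~Mattei, G.~W. Milton, and M.~Putinar. An extremal problem arising in the dynamics of two-phase materials that directly reveals information about the internal geometry. \emph{Comm. Pure Appl. Math.}, 76, 2023.
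\bibitem[McMahan et~al.(2017)]{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Micchelli and Rivlin(1977)]{micchelli1977}
C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
\bibitem[Mishchenko et~al.(2022)]{mishchenko2022}
K.~Mishchenko, G.~Malinovsky, S.~Stich, and P.~Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! \emph{ICML}, 2022.
\bibitem[Newman(1964)]{newman1964}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem[Novoselov et~al.(2026)]{novoselov2026}
K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
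\bibitem[Pathak and Wainwright(2020)]{pathak2020}
R.~Pathak and M.~J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. \emph{NeurIPS}, 2020.
\bibitem[Tang and Peng(2026)]{tang2026}
Y.-P. Tang and G.-J. Peng. Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning. arXiv:2608.26765, 2026.
\bibitem[Trefethen(2020)]{trefethen2020}
L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.}, 60, 2020.
\bibitem[Wang(2026)]{wang2026}
M.~Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
\end{thebibliography}

\appendix

\section{Matching bounds for local gradient descent}
\label{app:fedavg}
We prove the two parts of Theorem~\ref{thm:fedavg} separately. Throughout, $\eta S\leq1/32$.

\subsection{The upper bound}
The bias extends analytically to a half-plane of complex step counts. Set $\sigma=1/(2\eta S)$, so that $\sigma\geq16$ and $\sum_j\sigma/K_j=1/2$. For $\Re K\geq\sigma$, with the convention $0^K=0$, define
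\[
 q_K(h)=\frac{1-(1-\eta h)^K}h,\qquad
 A_K=\sum_ip_iH_iq_K(H_i),\qquad
 X(K)=-A_K^{-1}\sum_ip_iq_K(H_i)g_i.
\]
At integer $K$, equation \eqref{eq:filter} gives $X(K)=x^{(K)}-x_*$.

We bound $X$ with a complex version of the spectral-measure argument of \citet{wang2026}. For a complex unit vector $v$, let $\E_v$ denote expectation under the probability measure on $[\mu,L]$ defined by $\E_vF(h)=\sum_ip_iv^*F(H_i)v$. Put $m_v=\E_v\min\{1,\sigma\eta h\}$. Since $\sigma\eta\mu=\mu/(2S)\leq1$, we have $m_v\geq\sigma\eta\mu$. Moreover,
\begin{equation}
 \norm{A_K^*v}\geq\Re(v^*A_Kv)\geq\E_v(1-e^{-\sigma\eta h})\geq m_v/2.
 \label{eq:denominator}
\end{equation}
Thus $A_K$ is invertible and $X$ is analytic on the half-plane.

For the numerator, write $q_K(h)=\eta K\int_0^1(1-t\eta h)^{K-1}dt$. We use $|1-e^{-w}|\leq\min\{2,|w|\}$ for $\Re w\geq0$, the bound $|K-1|\leq|K|$, and $\int_0^1|\log(1-tu)|\,dt\leq u$ for $u\in[0,1]$. These give $|q_K(h)-\eta K|\leq\eta|K|\min\{2,|K|\eta h\}$, and hence
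\[
 |q_K(h)-\eta K|^2\leq\frac{4\eta^2|K|^3}\sigma\min\{1,\sigma\eta h\}.
\]
Because $\sum_ip_ig_i=0$, we may subtract the constant $\eta K$ from the filter. Cauchy--Schwarz then yields $|v^*\sum_ip_iq_K(H_i)g_i|\leq2\zeta_*\eta|K|^{3/2}\sqrt{m_v/\sigma}$. Combining this with \eqref{eq:denominator} and the identity $\norm{A_K^{-1}f}=\sup_v|v^*f|/\norm{A_K^*v}$ gives
\begin{equation}
 \norm{X(K)}\leq\frac{4\zeta_*}{\sqrt{2\mu S}}\Bigl(\frac{|K|}\sigma\Bigr)^{3/2}.
 \label{eq:growth}
\end{equation}

A contour integral converts this growth bound into the error of the combination. Let
\[
 \mathcal K(K)=\frac{2\sigma^2}{K^3}\prod_j\frac{K_j+K}{K_j-K}.
\]
Near zero the product equals $\exp(K/\sigma+O(K^3))$, so $\mathcal K$ has residue $1$ at zero. Its residue at $K_j$ is $-\alpha_j$. The residues sum to zero, so $\sum_j\alpha_j=1$. On the line $\Re K=\sigma$, the modulus of the product is at most
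\[
 \exp\Bigl(2\sum_j\artanh(\sigma/K_j)\Bigr)\leq\exp(2\artanh\tfrac12)=3.
\]
Since $X\mathcal K=O(|K|^{-3/2})$, we may close the contour to the right. The residue theorem and \eqref{eq:growth} give
\[
 \Bigl\|\sum_j\alpha_jX(K_j)\Bigr\|
 \leq\frac1{2\pi}\cdot\frac{24\zeta_*}{\sqrt{2\mu S}}\int_\R(1+t^2)^{-3/4}dt
 \leq\frac{17\zeta_*}{\sqrt{\mu S}},
\]
because the integral is at most $6$. This proves part (i).

\subsection{The lower bound}
Let $K_j$ be the step counts that the procedure requests when every observation is zero, and put $T_j=\eta K_j$. We construct a population on which all these runs do return zero.

We first build a function that is orthogonal to every $e^{-T_j\ell}$. Let $\psi_0$ be the symmetric triangular probability density on $[2S,4S]$. It satisfies $\norm{\psi_0}_2^2=2/(3S)$ and $\norm{\psi_0'}_2^2=2/S^3$. Let $\psi$ be its convolution with all the signed measures
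\[
 \tfrac14T_j\mathbf 1_{[0,4/T_j]}(\ell)\,d\ell-\tfrac14(\delta_0-\delta_{4/T_j}).
\]
The $j$th measure has Laplace transform $\varphi(z/T_j)$, where $\varphi(z)=(1-z)(1-e^{-4z})/(4z)$. We have $\varphi(0)=1$ and $\varphi(1)=0$. For real $t$,
\[
 |\varphi(\mathrm it/2)|^2=\sin^2t\,\Bigl(\frac1{t^2}+\frac14\Bigr)\leq1.
\]
This follows from $1/\sin^2t\geq1/t^2+1/3$ when $|t|<\pi$, and it is immediate otherwise. Thus $\psi$ is Lipschitz and supported in $[2S,8S]$. By Plancherel's theorem and Cauchy--Schwarz,
\begin{equation}
 \int\psi=1,\qquad \int e^{-T_j\ell}\psi(\ell)\,d\ell=0,\qquad
 \norm\psi_1\leq2,\qquad \norm{\psi'}_2^2\leq2/S^3.
 \label{eq:psi}
\end{equation}

This function specifies the client minimizers. Let $\ell$ be uniform on $[2S,8S]$, and define
\[
 h(\ell)=\frac{1-e^{-\eta\ell}}\eta,\qquad u(\ell)=-6S^2\psi'(\ell).
\]
Then $h\in[S,8S]\subset[\mu,L]$ and $(1-\eta h)^{K_j}=e^{-T_j\ell}$. Integration by parts and \eqref{eq:psi} give
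\begin{equation}
 \E[(1-e^{-T_j\ell})u]=0,\qquad
 \E[hu]=S\!\int e^{-\eta\ell}\psi(\ell)\,d\ell\geq S(1-16\eta S)\geq\frac S2,\qquad
 \E u^2\leq12.
 \label{eq:moments}
\end{equation}
By Carath\'eodory's theorem, we may replace the law of $\ell$ by a finitely supported law with the same values of these finitely many expectations.

Give total weight $p=\mu/(2S)$ to the clients $h(\ell)(x-u(\ell))^2/2$, distributed according to this law. Give weight $1-p$ to the client $\mu x^2/2$. The first identity in \eqref{eq:moments} shows that every requested fixed point is zero. The average curvature is at most $\mu+8Sp=5\mu$, so $x_*\geq pS/(10\mu)=1/20$. The triangle inequality for the RMS norm gives
\[
 \zeta_*\leq x_*\sqrt{\mu^2+64S^2p}+\sqrt{768S^2p}
 \leq\bigl(\sqrt{33}+20\sqrt{384}\bigr)\sqrt{\mu S}\,x_*\leq400\sqrt{\mu S}\,x_*.
\]
Rescale the client minimizers so that $\zeta_*=1$, and apply Lemma~\ref{lem:reflection} with $Z=\{0\}$. This proves part (ii).

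\section{The addition law for nonsymmetric fields}
\label{app:affine}
We prove Theorem~\ref{thm:affine} by bounding the error with a Hardy norm, minimizing that norm, and realizing equality with the backward shift. For a real power series $E(u)=\sum_{k\geq0}E_ku^k$, write $\norm E^2=\sum_kE_k^2$, with the corresponding inner product.

The error of a combination is a power series in a contraction. Put $U=(cI-J)/\rho$, $u_0=c/\rho$, and $\beta_j=(\chi_j-1)/(\chi_j+1)$. If $\chi_{\lambda_j}=\chi_j$, direct substitution gives
\[
 (I+\lambda_jJ)^{-1}=F_j(U),\qquad F_j(u)=\frac{1-\beta_ju_0}{1-\beta_ju}.
\]
Let $V$ be the span of the $F_j$. Affine combinations of runs correspond exactly to the functions $E\in V$ with $E(u_0)=1$, and their errors are $-BE(U)g$. Inequality \eqref{eq:defect} reads $\norm{Bv}^2\leq\rho^2(\norm v^2-\norm{Uv}^2)$. Summing it over $v=U^kg$ and applying Cauchy--Schwarz gives
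\begin{equation}
 \norm{BE(U)g}\leq\sum_k|E_k|\,\norm{BU^kg}\leq\rho\,\zeta_*\norm E.
 \label{eq:hardy}
\end{equation}

An orthonormal basis identifies the best $E$. Put $R_j(u)=(u-\beta_j)/(1-\beta_ju)$. The Takenaka--Malmquist functions
\[
 \varphi_j(u)=\frac{\sqrt{1-\beta_j^2}}{1-\beta_ju}\prod_{k<j}R_k(u)
\]
form an orthonormal basis of $V$ \citep{garcia2016}. Hence $\Phi=\sum_j\varphi_j(u_0)\varphi_j$ satisfies $\ip{E,\Phi}=E(u_0)$ for every $E\in V$. The identity $R_j(u)^2-1=(u^2-1)(1-\beta_j^2)/(1-\beta_ju)^2$ makes its squared norm telescope:
\[
 \norm\Phi^2=\frac{\prod_jR_j(u_0)^2-1}{u_0^2-1}.
\]
Since $R_j(u_0)=(\kappa+\chi_j)/(\kappa-\chi_j)$ and $\rho^2(u_0^2-1)=ab$, the quantity $\rho/\norm\Phi$ equals \eqref{eq:affine}. Taking $E=\Phi/\norm\Phi^2$ in \eqref{eq:hardy} proves the upper bound.

For the lower bound, consider the runs requested when every observation is zero. Form $V$ and $\Phi$ from their distinct condition numbers. Lowering or deleting a budget increases \eqref{eq:affine}, so it suffices to prove the lower bound $\rho/\norm\Phi$ for these runs. The backward shift $(\mathsf Sv)(u)=(v(u)-v(0))/u$ maps $V$ to itself and satisfies $\norm{\mathsf Sv}^2=\norm v^2-v(0)^2$. On the Euclidean space $\R\oplus V$, define two equally weighted clients by
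\[
 H_\pm^{-1}(t,v)=c\,(t,v)+\rho\,(\pm v(0),-\mathsf Sv),\qquad
 G_\pm(0)=(0,\pm\Phi/\norm\Phi).
\]
Then $\norm{H_\pm^{-1}-cI}\leq\rho<c$, so the population lies in $\cA$. It has $x_*=0$ and $\zeta_*=1$.

Every requested run has the same fixed point on this population. On tuples $((0,v),(0,-v))$, the operator $U$ acts as $\mathsf S$ and $B$ returns $(\rho v(0),0)$. Since $(\mathsf S^kv)(0)$ is the $k$th coefficient of $v$,
\[
 x_{\lambda_j}=\Bigl(-\rho\,\frac{\ip{F_j,\Phi}}{\norm\Phi},\,0\Bigr)=\Bigl(-\frac\rho{\norm\Phi},\,0\Bigr).
\]
Translate this point to the origin and apply Lemma~\ref{lem:reflection}. If the procedure depends on the dimension, fix $d=m+1$ in advance and let both clients have the field $\mu x$ on any unused coordinates.

\section{Inexact runs and their consequences}
\label{app:precision}
We bound the size of the optimal weights, construct a population whose admissible fixed points all lie near one hyperplane, and then prove Corollary~\ref{cor:robust}.

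\paragraph{Upper bound in Theorem~\ref{thm:precision}.}
The nodes \eqref{eq:nodes} have condition numbers in $(\chi/4,\chi]$, so $\front_*\leq\front_m(\chi/4)$. They also satisfy $|s_j+s_k|/|s_j-s_k|\leq4m/|j-k|$. Therefore
\[
 \sum_j|\pi_j|\leq\sum_j\frac{(4m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(8m)^{m-1}}{(m-1)!}\leq(8e)^{m-1}\leq32^{m-1}.
\]
If every observation has error at most $\delta$, Theorem~\ref{thm:quadratic} and \eqref{eq:weights} give
\begin{equation}
 \norm{\hat x-x_*}\leq\front_m(\chi/4)\Bigl(\zeta_*+\frac{32^{m-1}\delta}{\front(\chi)}\Bigr).
 \label{eq:stable}
\end{equation}
The claim follows because $32^{m-1}\leq2^N$.

\paragraph{Lower bound in Theorem~\ref{thm:precision}.}
Put $n_0=N+2$. Apply Lemma~\ref{lem:certificate} to the nodes $s_j=2^{-j/n_0}\sqrt\chi$ for $j=0,1,\dots$, stopping once $s_j\leq1/(2\sqrt\chi)$. Convexity of $\artanh$ and the bound $1-2^{-1/n_0}\geq1/(2n_0)$ give
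\[
 \theta(\chi)\leq\Theta\leq2n_0\theta(\chi).
\]
Thus $\front_*\geq\front_{2N+4}(\chi)$. Take the population of Proposition~\ref{prop:scalar}(ii) for this certificate, and let $e=\sum_k(-1)^k\sqrt{\nu_k}\,e_k$. This is a unit vector. A filter with endpoint ratio $z$ satisfies
\[
 \ip{e,x_q}=\Lambda(z):=\sum_k(-1)^{k-1}\nu_k\phi_z(\xi_k).
\]

The function $\Lambda$ has a closed form. Equation \eqref{eq:quadrature}, applied to a single run, gives $\Lambda(s_j^2)=\front_*$ for every $j$. Also $\Lambda(\kappa)=0$. The rational function $1-\Lambda/\front_*$ is bounded at infinity and has denominator $\prod_k(z+\xi_k^2)$, so these values determine it. Now define $C(s)=(\Pi(s)+1/\Pi(s))/2$. This even rational function tends to one at infinity, has simple poles at $\pm s_j$, and satisfies $C(\mathrm i\xi_k)=\cos\gamma(\xi_k)=0$. Hence $C(\sqrt z)=\prod_k(z+\xi_k^2)/\prod_j(z-s_j^2)$. Since $C(\sqrt\kappa)=\cosh\Theta$,
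\begin{equation}
 \front_*-\Lambda(z)=\frac{\front_*\cosh\Theta}{C(\sqrt z)}.
 \label{eq:flat}
\end{equation}

The right side is small for every admissible filter. If $z\in[1/\chi,\chi]$, then $n_0$ nodes lie in $(\sqrt z/2,\sqrt z\,]$. Each contributes a factor of modulus at least $3$ to $\Pi(\sqrt z)$, and every other factor has modulus at least one. Thus $|C(\sqrt z)|\geq3^{n_0}/2$. Moreover,
\[
 \front_*\cosh\Theta=\frac{\coth\Theta}{\sqrt{\mu L}}\leq\frac{\coth\theta(\chi)}{\sqrt{\mu L}}
 =\frac{\kappa+\chi}{\kappa-\chi}\,\front(\chi)\leq3\front(\chi).
\]
By \eqref{eq:flat}, every admissible fixed point lies within $6\cdot3^{-n_0}\front(\chi)\leq2^{-N}\front(\chi)$ of the hyperplane $Z=\{x:\ip{e,x}=\front_*\}$. Let the adversary report its projection onto $Z$. The same reports are admissible for the population reflected through $Z$, so the proof of Lemma~\ref{lem:reflection} gives error at least $\operatorname{dist}(0,Z)=\front_*$.

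\paragraph{Finite rounds.}
For $\kappa\geq8$ and $\chi_\lambda\leq4$, equation \eqref{eq:chi-lambda} gives $\lambda\leq6\mu$. Each round therefore contracts by at most $6/7$, and five rounds at least halve the distance to $x_\lambda$. The starting point is the fixed point for $\lambda=0$, so the initial distance is at most $2\zeta_*\front(1)\leq7\zeta_*\front(4)$. After $25m$ rounds it is at most $32^{1-m}\zeta_*\front(4)$. Equations \eqref{eq:stable} and \eqref{eq:equal} prove Corollary~\ref{cor:robust}(i).

\paragraph{Nearly quadratic clients.}
Replace each $f_i$ by its second-order Taylor polynomial at $x_*$. The resulting population lies in $\cQ$ and has the same $x_*$ and $g_i$. Let $\tilde x_\lambda$ and $\tilde y_i$ solve \eqref{eq:prox} for it. With $v=(I+\lambda J)^{-1}g$ as in Lemma~\ref{lem:resolvent},
\[
 \mu\sum_ip_i\norm{\tilde y_i-x_*}^2\leq\ip{v,Jv}
 \leq\zeta_*^2\max_{t\in[a,b]}\frac t{(1+\lambda t)^2}
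 \leq\frac{\zeta_*^2\,b}{1+\lambda b}\leq\frac{\zeta_*^2}{\mu\chi_\lambda}.
\]
The point $\tilde y_i$ has residual at most $M\norm{\tilde y_i-x_*}^2/2$ in the original proximal equation centered at $\tilde x_\lambda$. The exact solution of that equation lies within this residual divided by $\mu+\lambda$. Since proximal averaging contracts by $\lambda/(\mu+\lambda)$, every run in \eqref{eq:nodes} satisfies
\[
 \norm{x_\lambda-\tilde x_\lambda}\leq\frac{M\zeta_*^2}{2\mu^3\chi_\lambda}
 \leq\frac{2M\zeta_*^2}{\mu^3\chi}\leq32^{1-m}\zeta_*\front(\chi).
\]
The last step uses $\front(\chi)\geq1/(4\mu\sqrt\chi)$ and the assumed bound on $M$. Applying \eqref{eq:stable} to the Taylor population proves Corollary~\ref{cor:robust}(ii).

\end{document}
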